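# PACE: Matching Instance-Dependent Regret Bounds for Robust Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimisation when a model assigns to each arm a convex set of outcome distributions. In every round an adaptive adversary picks a distribution from the set of the pulled arm, and the learner competes with the maximin value of the true model. Minimax and gap-dependent bounds are known for this problem. The optimal regret of a given instance, the analogue of the Lai–Robbins and Graves–Lai constants, has remained open. We prove an instance-dependent lower bound and give an algorithm, PACE, for classes whose models each have a unique maximin arm. The two bounds agree, including the leading constant, for every finite class with full support, every closed class without ties, interval bandits, and matrix games with an observed opponent. The constant is a Graves–Lai program at a least favourable *stationary* choice of distributions, so adaptivity gains the adversary nothing to first order. As a consequence, the minimax regret of a finite class with full support is $O(1)$, $(c+o(1))\log T$ or $\Theta(\sqrt T)$, according as the largest constant $c$ in the class is zero, positive and finite, or infinite.

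## 1 Introduction

In a structured bandit problem, a learner repeatedly pulls arms whose outcome distributions are described by an unknown member of a known model class. The best achievable regret on an instance is $(c+o(1))\log T$, where $c$ is the value of a linear program (Lai and Robbins, 1985; Graves and Lai, 1997). This theory needs some model in the class to describe the outcomes exactly.

Imprecise bandits (Kosoy, 2024) and robust decision making (Appel and Kosoy, 2025) remove that requirement. There are $K$ arms, a compact metric outcome space $\mathcal Y$, and known continuous rewards $r(a,\cdot):\mathcal Y\to[0,1]$. A *model* $M$ assigns to each arm $a$ a nonempty closed convex set $M(a)$ of distributions on $\mathcal Y$, called its *credal set*. The learner knows a class $\mathcal M$ containing the true model. In round $t$ it pulls an arm $A_t$. An adversary, who sees $A_t$ and the whole past, picks $p_t\in M(A_t)$, and the learner observes $Y_t\sim p_t$. Credal sets can describe contaminated outcomes, bounded drift, or the moves of an opponent.

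Existing results for this setting bound the minimax regret, or give polylogarithmic regret under a gap condition. To our knowledge, neither the optimal coefficient of $\log T$ nor a criterion for logarithmic regret was known, even for finite classes. We address both questions.

**Regret.** Write $r(a,p)=\mathbb E_p[r(a,Y)]$, and set
$$f_M(a)=\min_{p\in M(a)}r(a,p),\qquad v_M=\max_a f_M(a).$$
We call $v_M$ the *value* of $M$. The regret is
$$R_T(M)=\sup_{\text{adversaries}}\ \mathbb E\sum_{t=1}^T\big(v_M-r(A_t,Y_t)\big).$$
The learner may know $T$. As is usual in Graves–Lai theory, we assume that each $M\in\mathcal M$ has a unique arm $a_M$ with $f_M(a_M)=v_M$.

**Notation.** A *selection* of $M$ is a tuple $p=(p_a)_a$ with $p_a\in M(a)$. We fix a selection $m^M$ with $r(a,m^M_a)=f_M(a)$ for all $a$. For a closed set $S$ of distributions, $\mathrm{KL}(p,S)=\min_{q\in S}\mathrm{KL}(p,q)$. We write $\mathrm{kl}$ for the Bernoulli divergence.

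Let $\mathbb M$ be the set of all models, with the Hausdorff metric induced by the Wasserstein distance. It is compact, and $(M,h)\mapsto\min_{p\in M(a)}\mathbb E_ph$ is continuous on $\mathbb M\times C(\mathcal Y)$. A class is *closed* if it is closed in $\mathbb M$, and *discrete* if it has finitely many distinct values. It has *full support* if $\mathcal Y$ is finite and every distribution in its credal sets gives each outcome positive mass.

### 1.1 Contributions

We ask two questions.

- *How much regret must a learner incur on a given imprecise model?*
- *Can one algorithm achieve this on all models at once, against adaptive adversaries?*

Our results are as follows.

1. *A lower bound.* Theorem 1 bounds the regret below by a robust Graves–Lai program. Competing models with the same value as the true one enter with weight $1/2$, which has no classical counterpart.

2. *A least favourable selection.* Replacing each classical divergence by the divergence between two credal sets can be wrong by a factor of order $K$. The right program uses one selection against all competitors. Lemma 1 converts it into bets that work against every adversary.

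3. *An optimal algorithm.* Theorem 3 bounds the regret of PACE for an arbitrary class. Corollary 1 and Proposition 1 give the cases in which it matches Theorem 1 exactly. For every closed class with full support, the bounds are within a factor of two.

4. *A classification of finite classes.* Theorem 2 shows that exactly three minimax rates occur.

### 1.2 Related work

**Instance-optimal regret.** Finite classes of precise models were treated by Agrawal, Teneketzis and Anantharam (1989). General classes were treated, under regularity conditions, by Graves and Lai (1997), Combes et al. (2017), Dong and Ma (2023), and Wagenmaker and Foster (2023). Like Dong and Ma, we choose a candidate cheaply and then verify it. Running a no-regret learner over alternative models follows Degenne et al. (2019, 2020), and our use of it is a form of approachability (Blackwell, 1956).

**Imprecise models.** Kosoy (2024) proves $\tilde O(\sqrt T)$ regret for linear classes, and polylogarithmic regret under a gap condition. Appel and Kosoy (2025) and Chen and Rakhlin (2025) bound minimax regret through decision-estimation coefficients. Kosoy and Pathak (2026) study computation. For zero-sum games, Ito et al. (2026) obtain logarithmic regret against the pure maximin value.

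**Robust testing and contaminated bandits.** Least favourable pairs are due to Huber (1965). Brandão et al. (2020) show that adaptivity does not change the Stein exponent between two convex sets. The duality between divergences to convex sets and bets is central to Grünwald et al. (2024). Agrawal, Mathieu, Basu and Maillard (2023) obtain matching regret bounds for unstructured Gaussian bandits under Huber contamination, with regret measured on the clean rewards. Our lower bound uses their technique of changing measure to the closest member of a whole neighbourhood. In our setting the adversary also controls the rewards, and one arm can be informative about the others.

## 2 Lower bound and KL-divergence to credal sets

We first bound the evidence that a learner must collect. We then show how that evidence can be obtained when the adversary does not hold still.

### 2.1 Problem-dependent lower bound

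**Definition 1 (Uniformly good algorithm).** An algorithm is uniformly good if $R_T(M)=O(T^\alpha)$ for every $M\in\mathcal M$ and every $\alpha>0$.

The *rivals* of $M$ are
$$\mathcal R(M)=\{N\in\mathcal M:\ a_N\ne a_M,\ v_N\ge v_M\}.$$
A rival is *tied* if $v_N=v_M$.

**Robust Graves–Lai program.** Let $\mathcal R$ be a set of models of value at least $v_M$, and let $\omega\in[0,1]$. Put $w(N)=\omega$ if $v_N=v_M$, and $w(N)=1$ otherwise. Define
$$C_\omega(M,\mathcal R)=\sup_{p,\lambda}\Big\{\sum_N w(N)\lambda(N):\ \sum_N\lambda(N)\,\mathrm{KL}(p_a,N(a))\le v_M-r(a,p_a)\ \text{ for all }a\Big\}.\tag{2.1}$$
Here $p$ ranges over selections of $M$, and $\lambda\ge0$ over finitely supported measures on $\mathcal R$. The pair $(m^M,0)$ is always feasible. Set
$$c_-(M)=\begin{cases}C_{1/2}(M,\mathcal R(M))&\text{if $\mathcal M$ has full support,}\\ C_0(M,\mathcal R(M))&\text{otherwise.}\end{cases}$$

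**Theorem 1 (Lower bound).** For every class $\mathcal M$, every uniformly good algorithm and every $M\in\mathcal M$,
$$\liminf_{T\to\infty}\frac{R_T(M)}{\log T}\ge c_-(M).$$
This remains true if the supremum defining $R_T(M)$ on the left is restricted to stationary adversaries.

When $\mathcal R$ and the divergences are finite, linear programming duality rewrites (2.1) as
$$\sup_{p:\ \max_a r(a,p_a)=v_M}\ \inf_{\eta\ge0}\Big\{\sum_a\eta_a\big(v_M-r(a,p_a)\big):\ \sum_a\eta_a\mathrm{KL}(p_a,N(a))\ge w(N)\ \text{ for all }N\in\mathcal R\Big\}.$$
For singleton credal sets this is the classical program.

The weight $1/2$ arises as follows. Under a tied rival, the adversary can lower the reward of $a_M$ by about $T^{-1/2}$ without being noticed. Committing to $a_M$ then costs about $\sqrt T$, so it may happen only with probability $T^{-1/2+o(1)}$. The proof is in Appendix A.1.

### 2.2 Least favourable selections and probes

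In (2.1) a single selection has to confuse all rivals at once. The following example shows that this matters.

Take an arm with constant reward $1/2$, Bernoulli arms $1,\dots,d$, and a sensor arm with reward $0$ and outcomes in $\{1,\dots,d\}$. In $M$, each Bernoulli arm has mean $1/4$ and the sensor may follow any law. The rival $N_j$ raises the mean of arm $j$ to $3/4$ and fixes the sensor law to $q_j=\frac12\delta_j+\frac12\mathrm{Unif}$.

The sensor sets of $M$ and $N_j$ intersect. A program built from pairwise divergences therefore ignores the sensor and returns $d/(4\,\mathrm{kl}(\frac14,\frac34))>0.45d$. However, the $q_j$ are at total variation distance $1/2$ from one another. By Pinsker's inequality, any sensor law has divergence at least $1/8$ from all but one of them. Hence (2.1) is less than $5$.

For the upper bound, let $\mathcal C_a$ be the closure of $\{N\in\mathcal M:a_N\ne a\}$, and let $\bar{\mathcal R}(M)=\{N\in\mathcal C_{a_M}:v_N\ge v_M\}$. Set
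$$c_+(M)=\begin{cases}C_{1/2}(M,\bar{\mathcal R}(M))&\text{if $\mathcal M$ is discrete,}\\ C_1(M,\bar{\mathcal R}(M))&\text{otherwise.}\end{cases}$$
Clearly $c_-\le c_+$. For a real number $u$, let $w_u(N)=1/2$ if $\mathcal M$ is discrete and $v_N=u$, and let $w_u(N)=1$ otherwise. This function is continuous on each $\mathcal C_a$.

**Probes.** Let $\Phi_b$ be the convex set of continuous functions $\varphi:\mathbb M\times\mathcal Y\to\mathbb R$ such that
$$\mathbb E_q\,e^{\varphi(N,Y)}\le1\qquad\text{for all }N\in\mathbb M,\ q\in N(b).$$
A *probe* is a pair $(b,\varphi)$ with $\varphi\in\Phi_b$. It pulls arm $b$ and places a valid bet against every model. Each $\Phi_b$ is separable in the uniform norm, so we can fix a sequence of probes $(b_i,\varphi_i)_{i\ge1}$ containing a dense subset of each $\Phi_b$.

Given $u$, define the scores $s_i(N,y)=\varphi_i(N,y)/w_u(N)$. For a probability measure $\pi$ on models and a *price* $c>0$, let
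$$\Psi_i(M,\pi,c)=\min_{p\in M(b_i)}\mathbb E_p\Big[r(b_i,Y)+c\int s_i(N,Y)\,\pi(dN)\Big].$$
This is the reward plus priced evidence that probe $i$ guarantees under $M$.

**Lemma 1 (A good probe always exists).** Let $M\in\mathcal M$, $c>c_+(M)$ and $u=v_M$. There are $k_0<\infty$ and $\zeta>0$ such that every probability measure $\pi$ on $\{N\in\mathcal C_{a_M}:v_N\ge v_M-\zeta\}$ satisfies
$$\max_{i\le k_0}\Psi_i(M,\pi,c)\ge v_M+\zeta.$$

The hypothesis concerns only stationary selections, while the conclusion holds whatever distribution the adversary picks in the current round. The proof is in Appendix A.2.

### 2.3 The case of finite classes

For a finite class with full support, $c_-(M)=c_+(M)$. We write $c(M)$ for this number. Let $c^*=\max_Mc(M)$, and let $R^*_T$ be the infimum over algorithms of $\max_MR_T(M)$.

**Theorem 2 (Three rates).** Let $\mathcal M$ be finite with full support.

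- (a) If $c^*=0$, then $R_T^*=O(1)$.
- (b) If $0<c^*<\infty$, then $R^*_T=(c^*+o(1))\log T$.
- (c) If $c^*=\infty$, then $R^*_T=\Theta(\sqrt T)$.

Bounded regret for precise models is studied by Lattimore and Munos (2014). Case (c) cannot occur for precise models.

For an example, take two Bernoulli arms whose means lie in $M(1)=\{\frac12\}$ and $M(2)=[\frac14,\frac12]$, and let $N$ exchange the arms. The class $\{M,N\}$ is in case (c). Adding a third arm, with mean $\frac14$ under $M$ and $\frac18$ under $N$, moves it to case (b), with $c(M)=1/(8\,\mathrm{kl}(\frac14,\frac18))$. Theorem 2 is proved in Appendix C.

## 3 PACE: Algorithm and analysis

Classical optimal algorithms estimate the instance and track its optimal allocation. Here the instance may not be identifiable, and the outcome distributions may change as soon as they have been estimated. PACE (price-ascending collection of evidence) instead buys evidence in small lots, and raises the price it is willing to pay only after failures.

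### 3.1 Algorithm design: Buying evidence at ascending prices

**Plans.** Let $k$ be a power of two and $\varepsilon=1/k$. We define a finite set $U$ of levels and a threshold $\theta(u)$ for each.

- If $\mathcal M$ is discrete, $U$ is its set of values and $\theta(u)=u-\varepsilon$.
- Otherwise, $U=\varepsilon\mathbb Z\cap[-3\varepsilon,1]$ and $\theta(u)=u+\varepsilon$.

A *plan* is a pair $(a,u)$ of an arm and a level. Before committing to it, the learner must refute the compact set
$$\mathcal N(a,u)=\{N\in\mathcal C_a:\ v_N\ge u-\varepsilon\}.$$

**Nets.** Let $G\ge1$ be an upper bound on $2|\varphi_i|$ for $i\le k$. For each plan, choose a finite $\mathcal N_0\subseteq\mathcal N(a,u)$ such that every $N\in\mathcal N(a,u)$ has some $N_0\in\mathcal N_0$ with $|s_i(N,y)-s_i(N_0,y)|\le\varepsilon^2$ for all $i\le k$ and $y$.

Also choose a finite $\mathbb M_0\subseteq\mathbb M$ such that every $M$ has a *proxy* $M'\in\mathbb M_0$ with
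$$|\Psi_i(M,\pi,c)-\Psi_i(M',\pi,c)|\le\varepsilon\qquad\text{for all }i\le k,\ c\le k,\ u\in U\text{ and }\pi.$$
This is possible because $\mathbb M$ is compact and the integrands defining $\Psi_i$ form a bounded equicontinuous family on $\mathcal Y$. A *test* is a pair $(c,M')\in\{\varepsilon,2\varepsilon,\dots,k\}\times\mathbb M_0$.

**Parameters.** Let $\Gamma=\Gamma_k$ be an integer that bounds $k$, $G$, each $|\mathcal N_0|$, the number of plans and the number of tests. It does not depend on $T$ or on the true model. Put
$$L=\log T,\qquad \tau=\sqrt L,\qquad n=\lceil L^2\rceil,\qquad J=\lceil(1+\varepsilon)\sqrt L\,\rceil.$$
We take the largest $k$ with $\Gamma_k\le\log L$, and play arbitrarily if there is none. Thus $k\to\infty$ as $T\to\infty$.

> **Running the test $(c,M')$ for the plan $(a,u)$.**
> If $\mathcal N(a,u)$ is empty, accept. Otherwise set $S_0\equiv0$, $C_0=0$ and $\eta=\varepsilon^2/G^2$. For $t=1,2,\dots$:
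> 1. Let $\pi_t(N)\propto e^{-\eta S_{t-1}(N)}$ on $\mathcal N_0$.
> 2. Choose $i_t\le k$ maximising $\Psi_i(M',\pi_t,c)$. Pull $b_{i_t}$, and observe $Y_t$ with reward $r_t$.
> 3. Set $S_t=S_{t-1}+s_{i_t}(\cdot,Y_t)$ and $C_t=C_{t-1}+u+4\varepsilon-r_t$.
> 4. If $C_t>(c+\varepsilon)\tau$, *reject*. Otherwise, if $\min_{\mathcal N(a,u)}S_t\ge\tau$, *accept*. Otherwise, if $t=n$, *expire*.

> **Certify$(a,u,j)$.**
> List the tests by nondecreasing price. Run the current test repeatedly, each time from scratch, and move to the next test when it rejects. Return *certified* after $j$ acceptances in total, *expired* as soon as a run expires, and *refused* if the list is exhausted.

> **Algorithm 1: PACE.**
> Repeat the following *cycle* until time $T$. Go through the plans $(a,u)$ by nonincreasing $u$, ending the cycle if none is left.
> 1. **Screen.** Call Certify$(a,u,1)$. If it is refused, go to the next plan. If it expires, end the cycle.
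> 2. **Bank.** Pull $a$ for $n$ rounds. Go to the next plan as soon as the sum of $\theta(u)-r_t$ over this stage exceeds $\tau$.
> 3. **Confirm.** Call Certify$(a,u,J)$. Unless it certifies, end the cycle.
> 4. **Commit.** Pull $a$. End the cycle as soon as the sum of $u-r_s$ over the $t$ rounds of this stage exceeds $\sqrt{tL}$.

### 3.2 Theoretical results: Regret upper bound and guarantees for the tests

**Theorem 3 (Upper bound).** For every class $\mathcal M$ and every $M\in\mathcal M$, PACE satisfies
$$\limsup_{T\to\infty}\frac{R_T(M)}{\log T}\le c_+(M).$$

**Corollary 1 (Asymptotic optimality).** Let $\mathcal M$ be closed. Then $c_+(M)=c_-(M)$ in each of the following cases.

- (a) The class is discrete and has full support.
- (b) For no tied rival $N$ does $N(a_M)$ contain a minimiser of $r(a_M,\cdot)$ over $M(a_M)$.

If $\mathcal M$ is closed and has full support, then always $c_+\le2c_-$. For such a class, logarithmic regret on all models is therefore achievable if and only if $c_-(M)<\infty$ for all $M$.

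*Proof.* Closedness and uniqueness of maximin arms give $\bar{\mathcal R}(M)=\mathcal R(M)$. This proves (a) and the factor two.

For (b), the constraint in (2.1) at $a_M$ forces $r(a_M,p_{a_M})=v_M$. It then forces $p_{a_M}\in N(a_M)$ whenever $\lambda(N)>0$. So no tied rival receives mass, and $\omega$ is irrelevant. ∎

Condition (b) holds if distinct models have distinct values. It also holds if, in every model $N$, the best-case reward of each arm other than $a_N$ is below $v_N$.

The proof of Theorem 3 rests on the next lemma. All probabilities are conditional on the history at the start of the run or call.

**Lemma 2 (Guarantees for the tests).** Let $M$ be the true model. For all sufficiently large $T$, the following hold against every adversary.

- (a) If $M\in\mathcal N(a,u)$, then Certify$(a,u,1)$ certifies with probability at most $e^{-L^{1/3}}$, and Certify$(a,u,J)$ certifies with probability at most $T^{-w_u(M)}e^{-L^{1/3}}$.
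- (b) Fix a dyadic rational $c>c_+(M)$, and let $M'$ be the proxy of $M$. For any plan $(a_M,u)$ with $v_M-3\varepsilon\le u\le v_M$, a run of $(c,M')$ rejects with probability at most $e^{-L^{1/3}}$.

**Challenges in the regret analysis.** The adversary has three ways to make the learner waste exploration.

First, it can make evidence cheap for a while and then expensive. Accepted lots are kept when the price rises, so only rejected lots are wasted, and they cost $o(\log T)$ in total.

Second, it can imitate a model of higher value until the learner has paid to confirm it. The bank stage forces it to hand over a surplus of order $\varepsilon L^2$ beforehand, which covers that payment.

Third, it can hold a wrong arm just below $v_M$ throughout the bank stage. The screen prevents this, because the true model is among those that such a plan must refute. Appendix B gives the proofs.

## 4 Illustration: Two closed forms

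The bounds also match for natural classes that are not closed.

*Interval bandits.* Fix a width $h\ge0$. Rewards are Bernoulli, and the mean of arm $a$ may be anywhere in $[\mu_a,\mu_a+h]\subset(0,1)$. This is Huber contamination of Bernoulli rewards at rate $h$. The class consists of all such models with $\mu_a+h<v_M$ for $a\ne a_M$.

*Matrix games.* A payoff matrix $B$ has distinct entries in $(0,1)$ and is otherwise unknown. The learner picks a row $a$ and the adversary picks a column $j$. The learner observes $j$ and a Bernoulli reward with mean $B_{aj}$. The value is $\max_a\min_jB_{aj}$.

**Proposition 1.** In both classes $c_-=c_+$. With $v=v_M$, the common value is, respectively,
$$\sum_{a\ne a_M}\frac{v-\mu_a-h}{\mathrm{kl}(\mu_a+h,v)}\qquad\text{and}\qquad\sum_{a\ne a_M}\ \max_{j:\,B_{aj}<v}\frac{v-B_{aj}}{\mathrm{kl}(B_{aj},v)}.$$

At $h=0$ the first expression is the Lai–Robbins constant. For $h>0$, the least favourable adversary is as generous as possible on the suboptimal arms, since this prolongs exploration. The proof is in Appendix D.

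## 5 Discussion and open questions

For the classes in Corollary 1(a), Corollary 1(b) and Proposition 1, the optimal coefficient of $\log T$ against adaptive adversaries is determined by stationary least favourable selections.

The result has limits. PACE needs the horizon, its guarantee is asymptotic, and we do not claim that it is computationally efficient. For a general class, $c_-$ and $c_+$ can differ, because of limit points outside the class or because of ties when the class is not discrete or lacks full support. We have not determined the constant in those cases. Models with several maximin arms, and infinite arm sets, also remain open.

## Appendix A Proofs for Sections 2.1 and 2.2

We write $T_a$ for the number of pulls of arm $a$. The *conditional regret* of round $t$ is $v_M-r(A_t,p_t)$. It has the same expectation as the realised regret $v_M-r(A_t,Y_t)$. We use the following standard facts.

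- **(F1)** If $P,Q$ are the laws of the interaction under stationary selections $p,q$, then for every event $E$ (Garivier et al., 2019),
$$\mathrm{KL}(P,Q)=\sum_a\mathbb E_P[T_a]\,\mathrm{KL}(p_a,q_a)\ge P(E)\log\frac1{Q(E)}-\log2.$$
- **(F2)** The Donsker–Varadhan formula: $\mathrm{KL}(p,q)=\sup_{\psi\in C(\mathcal Y)}\{\mathbb E_p\psi-\log\mathbb E_qe^\psi\}$.
- **(F3)** For a continuous convex–concave function on a product of convex sets, the first of which is compact, $\min\sup=\sup\min$ (Sion, 1958).
- **(F4)** The integrals of finitely many integrable functions under a probability measure are reproduced by some finitely supported probability measure (Richter, 1957).
- **(F5)** Exponential weights with rate $\eta$, on $d$ experts with losses in $[-G,G]$, has regret at most $(\log d)/\eta+\eta G^2t/2$ after $t$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
- **(F6)** If adapted variables $\xi_t$ have conditional mean at least $\varepsilon$ and lie in an interval of length $b$, then $\mathbb P(\exists t:\sum_{s\le t}\xi_s\le-x)\le e^{-8\varepsilon x/b^2}$. This follows from Hoeffding's lemma and Ville's inequality.

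### A.1 Proof of Theorem 1

Fix a feasible pair $(p,\lambda)$ for $c_-(M)$, and discard rivals of weight zero. Let $P$ be the law of the interaction under the stationary selection $p$. Feasibility gives $\Delta_a:=v_M-r(a,p_a)\ge0$. Let $Z=\{a:\Delta_a=0\}$, which contains $a_M$. Then
$$R_T(M)\ge\sum_a\Delta_a\mathbb E_PT_a\ge\sum_N\lambda(N)I_T(N),\qquad I_T(N):=\sum_a\mathbb E_P[T_a]\,\mathrm{KL}(p_a,N(a)).$$
It suffices to show that $\liminf I_T(N)/\log T\ge w(N)$ whenever $\lambda(N)>0$.

Fix such an $N$ and $\alpha\in(0,1/2)$. Let $q_a\in N(a)$ attain $\mathrm{KL}(p_a,N(a))$. By feasibility these divergences are finite, and $q_a=p_a$ for $a\in Z$. Define
$$E=\{T_a\le T^\alpha\text{ for all }a\notin Z\}.$$
Uniform goodness and Markov's inequality give $P(E)\to1$.

**Case $v_N>v_M$.** Let $Q$ be the law under $q$. Some $q_a$ may have reward above $v_N$, and the resulting negative regret could offset the loss on $E$. We therefore bound $Q(E)$ through a *switching* adversary for $N$. It uses $q_a$ on the arms in $Z$ and on the first $\lfloor T^\alpha\rfloor$ pulls of every other arm. On all remaining pulls it uses $m^N_a$.

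This adversary gives $E$ the same probability as $Q$ does. All but at most $KT^\alpha$ rounds have nonnegative conditional regret, and each pull in $Z$ has conditional regret $v_N-v_M$. Hence
$$R_T(N)\ge Q(E)(v_N-v_M)(T-KT^\alpha)-KT^\alpha.$$
So $Q(E)=O(T^{\alpha-1})$, and (F1) gives $I_T(N)\ge(1-\alpha-o(1))\log T$.

**Case $v_N=v_M$.** The class now has full support. For any distribution $q'$, bounding KL by $\chi^2$ gives, as $\delta\to0$,
$$\mathrm{KL}\big(p_a,(1-\delta)p_a+\delta q'\big)=O(\delta^2).\tag{A.1}$$
Take $\delta=1/(\sqrt T\log T)$. Under the selection $(1-\delta)p+\delta m^M$ of $M$, all conditional regrets are nonnegative, and each arm $a\neq a_M$ has conditional regret $\Omega(\delta)$. Uniform goodness therefore gives $\mathbb E[T-T_{a_M}]=o(T)$ under that selection. By (A.1) and Pinsker's inequality, its law is within total variation distance $o(1)$ of $P$. Thus $E'=E\cap\{T_{a_M}\ge T/2\}$ satisfies $P(E')\to1$.

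Now replace $q_{a_M}$ by $(1-\delta)p_{a_M}+\delta m^N_{a_M}$, which lies in $N(a_M)$, and let $Q$ be the resulting law. By (A.1), $\mathrm{KL}(P,Q)=I_T(N)+o(1)$. The switching adversary built from this $q$ gives
$$R_T(N)\ge Q(E')\,\delta\big(v_N-f_N(a_M)\big)\frac T2-KT^\alpha.$$
Since $a_N\ne a_M$, we have $v_N>f_N(a_M)$. So $Q(E')=O(T^{\alpha-1/2}\log T)$, and (F1) gives $I_T(N)\ge(\frac12-\alpha-o(1))\log T$.

Letting $\alpha\to0$ in both cases completes the proof. ∎

### A.2 Proof of Lemma 1

Write $v=v_M$, $w=w_v$ and $\bar{\mathcal R}=\bar{\mathcal R}(M)$. In Steps 1 and 2, $\pi$ is a fixed probability measure on $\bar{\mathcal R}$.

**Step 1: bets recover the divergence.** We claim that for every arm $b$ and every distribution $p$,
$$\sup_{\varphi\in\Phi_b}\int\frac{\mathbb E_p\varphi(N,Y)}{w(N)}\,\pi(dN)\ \ge\ \int\frac{\mathrm{KL}(p,N(b))}{w(N)}\,\pi(dN).\tag{A.2}$$
Let $\psi_1=0,\psi_2,\dots$ be dense in $C(\mathcal Y)$. Define the continuous functions
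$$\Lambda_j(N)=\log\max_{q\in N(b)}\mathbb E_qe^{\psi_j},\qquad h_j(N)=\mathbb E_p\psi_j-\Lambda_j(N).$$
The expression in (F2) is convex in $q$ and concave in $\psi$. By (F3), $\mathrm{KL}(p,N(b))=\sup_jh_j(N)$.

Given $d$, take probability weights $\alpha_j(N)\propto e^{d\,h_j(N)}$ on $j\le d$, and set
$$\varphi(N,y)=\sum_{j\le d}\alpha_j(N)\big(\psi_j(y)-\Lambda_j(N)\big).$$
This function is continuous, and it belongs to $\Phi_b$ by convexity of the exponential. Moreover,
$$\mathbb E_p\varphi(N,Y)=\sum_{j\le d}\alpha_j(N)h_j(N)\ge\max_{j\le d}h_j(N)-\frac{\log d}d.$$
Since $h_1=0$, monotone convergence gives (A.2).

**Step 2: some probe beats $v$.** For each arm $b$, put
$$V_b=\min_{p\in M(b)}\ \sup_{\varphi\in\Phi_b}\Big\{r(b,p)+c\int\frac{\mathbb E_p\varphi(N,Y)}{w(N)}\,\pi(dN)\Big\}.$$
The minimum is attained at some $p_b$, by lower semicontinuity. Suppose that $V_b\le v$ for all $b$. Then (A.2) gives
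$$c\int\frac{\mathrm{KL}(p_b,N(b))}{w(N)}\,\pi(dN)\le v-r(b,p_b)\qquad\text{for all }b.$$
By (F4), the same inequalities hold for a finitely supported probability measure $\pi'$ on $\bar{\mathcal R}$. Then $\lambda=c\pi'/w$ is feasible in (2.1) with objective $c$, contradicting $c>c_+(M)$.

So $V_b>v$ for some $b$. The objective defining $V_b$ is affine in each argument, so (F3) lets us exchange the minimum and the supremum. Density of the probes then gives an $i$ with $\Psi_i(M,\pi,c)>v$.

**Step 3: uniformity.** Each $\Psi_i(M,\cdot,c)$ is weakly continuous on the probability measures on $\mathcal C_{a_M}$. Hence the sets
$$F_j=\Big\{\pi:\ \pi\{N:v_N\ge v-1/j\}=1,\ \ \max_{i\le j}\Psi_i(M,\pi,c)\le v+1/j\Big\}$$
are compact and decreasing in $j$. Their intersection is empty by Step 2, so some $F_j$ is empty. Take $k_0=j$ and $\zeta=1/j$. ∎

## Appendix B Proofs for Section 3

Throughout, $T$ is sufficiently large in terms of $\mathcal M$, $M$ and $c$. No estimate depends on the adversary. We repeatedly use $1/\varepsilon=k\le\Gamma\le\log L$, and we write $v=v_M$.

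### B.1 Proof of Lemma 2

**(a)** During a run, $\exp\big(w_u(M)S_t(M)\big)=\prod_{s\le t}e^{\varphi_{i_s}(M,Y_s)}$ is a nonnegative supermartingale, by the definition of a probe. Acceptance requires $S_t(M)\ge\tau$. By Ville's inequality, each run accepts with conditional probability at most $e^{-w_u(M)\tau}$.

Certify$(a,u,j)$ makes at most $j+\Gamma$ runs. A union bound over the positions of the $j$ acceptances shows that it certifies with probability at most
$$(j+\Gamma)^\Gamma e^{-w_u(M)j\tau}.$$
Both claims follow, since $w_u\ge1/2$, $\tau=\sqrt L$ and $J\tau\ge(1+\varepsilon)L$.

**(b)** Take $k_0$ and $\zeta$ from Lemma 1. For large $T$, the price $c$ is on the grid, $k\ge k_0$ and $9\varepsilon\le\zeta$. In the discrete case $u=v$, so in both cases the scores are those of Lemma 1. We may assume that $\mathcal N(a_M,u)$ is nonempty.

Every model in $\mathcal N(a_M,u)$ has value at least $v-4\varepsilon$. Lemma 1 and the proxy property therefore give
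$$\Psi_{i_t}(M,\pi_t,c)\ge v+\zeta-2\varepsilon\ge u+7\varepsilon.$$
Let $x_t=\int s_{i_t}(N,Y_t)\,\pi_t(dN)$ and $\xi_t=r_t+cx_t-u-6\varepsilon$. Then $\xi_t$ has conditional mean at least $\varepsilon$, and it lies in an interval of length at most $3kG$.

If the run reaches round $t$, then $\min_{\mathcal N(a_M,u)}S_t\le\tau+G$. By the choice of the net, $\min_{\mathcal N_0}S_t\le\tau+G+\varepsilon^2t$. Hence (F5) gives
$$\sum_{s\le t}x_s\le\tau+G+\frac{\log\Gamma}\eta+\frac32\varepsilon^2t.$$
Since $c\varepsilon\le1$,
$$C_t=c\sum_{s\le t}x_s-\sum_{s\le t}\xi_s-2\varepsilon t\ \le\ c\tau+k\Big(G+\frac{\log\Gamma}\eta\Big)-\sum_{s\le t}\xi_s.$$
The middle term on the right is at most polynomial in $\log L$, so it is below $\varepsilon\tau/2$. Rejection therefore requires $\sum_{s\le t}\xi_s\le-\varepsilon\tau/2$ for some $t$. By (F6), this has probability at most $\exp\big(-4\varepsilon^2\tau/(9k^2G^2)\big)\le e^{-L^{1/3}}$. ∎

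### B.2 Proof of Theorem 3

Assume $c_+(M)<\infty$. Fix a dyadic rational $c>c_+(M)$, and let $M'$ be the proxy of $M$.

**Levels.** Let $u^*$ be the largest level with $\theta(u^*)\le v-\varepsilon$. In the discrete case $u^*=v$. Otherwise $v-3\varepsilon<u^*\le v-2\varepsilon$. In both cases,
$$u\ge u^*\ \Rightarrow\ u+4\varepsilon\ge v+\varepsilon,\qquad\qquad u>v\ \Rightarrow\ \theta(u)\ge v+\varepsilon.\tag{B.1}$$

**Charges.** Give charge zero to the commit rounds with $a=a_M$, and to the bank rounds with $a=a_M$ and $u\le v$. Give every other round the charge $v-r_t$. The zero-charge rounds are determined before their outcomes and have nonpositive conditional regret. So the expected total charge is an upper bound on the regret.

The stopping rules and (B.1) give three deterministic bounds. In each, $t$ is the number of rounds played so far in the run or stage.

1. A run at price $c'$ and level $u\ge u^*$ has charge at most $(c'+\varepsilon)\tau+5-\varepsilon t$.
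2. A bank stage with $u>v$ has charge at most $\tau+2-\varepsilon t$.
3. A commit stage with $a\neq a_M$ and $u>v+\varepsilon$ has charge at most $\sqrt{tL}+1-\varepsilon t\le kL/4+1$.

Also, by the definition of $\mathcal N(a,u)$,
$$M\notin\mathcal N(a,u)\ \Rightarrow\ a=a_M\ \text{ or }\ u>v+\varepsilon.\tag{B.2}$$

**Bad events.** Condition on the history at the start of a cycle. Call the cycle *bad* if one of the following happens, and *good* otherwise.

- (i) A plan with $M\in\mathcal N(a,u)$ passes its screen.
- (ii) The test $(c,M')$ rejects for a plan $(a_M,u)$ with $u^*\le u\le v$.
- (iii) The bank stage of $(a_M,u^*)$ is abandoned.
- (iv) A commit stage with $a=a_M$ and $u\le v$ ends the cycle.

A cycle contains at most $\Gamma(1+\Gamma)+J+\Gamma\le L$ runs. By Lemma 2, events (i) and (ii) each have probability at most $Le^{-L^{1/3}}$. Event (iii) has probability at most $e^{-8\varepsilon\tau}$ by (F6). Event (iv) has probability at most $Te^{-2L}$ by the Azuma–Hoeffding inequality and a union bound. Hence
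$$\mathbb P(\text{bad})\le e^{-L^{1/4}}.\tag{B.3}$$

**Good cycles.** If $(a_M,u^*)$ is reached, its screen is not refused and its bank stage is not abandoned. So every plan visited has $u\ge u^*$. By (B.2), every bank stage either has charge zero or has $u>v$.

By bounds 1 and 2, the screens and bank stages together have charge $O(\Gamma^3\tau)=o(L)$. This estimate improves by $\varepsilon n$ if a screen expires, or if a bank stage with $u>v$ is completed. A cycle has at most one confirm stage, so there are three cases.

- *There is no confirm stage.* The charge is at most $o(L)$. The algorithm can end such a cycle only through an expired screen, and then the charge is at most $o(L)-\varepsilon n$.

- *The confirm stage has $u>v$.* The preceding bank stage contributes $-\varepsilon n$. By bound 1, the confirm stage has charge $O(kL)$. By (B.2) and bound 3, so does any commit stage. The total is at most $O(kL)-\varepsilon n$.

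- *The confirm stage has $u\le v$.* Then $a=a_M$. Since $(c,M')$ never rejects, the call is not refused and uses only prices at most $c$. Its charge is at most
$$(J+\Gamma)\big((c+\varepsilon)\tau+5\big)=(c+o(1))L,$$
less $\varepsilon n$ if it expires. If it certifies, the commit stage lasts until time $T$ at charge zero.

So there is a deterministic $D_0=(c+o(1))L$ that bounds the charge of every good cycle. A good cycle that is followed by another cycle has charge at most $-\varepsilon L^2/2$.

**Bad cycles.** A cycle has at most $L^3$ rounds outside its commit stage. A commit stage with $M\notin\mathcal N(a,u)$ has charge $O(kL)$, by (B.2) and bound 3.

By Lemma 2(a), a confirm stage with $M\in\mathcal N(a,u)$ leads to a commit stage with conditional probability at most $T^{-w_u(M)}e^{-L^{1/3}}$. If $w_u(M)=1$, that commit stage has charge at most $T$. If $w_u(M)=1/2$, then $u=v$, and the stopping rule bounds its charge by $\sqrt{TL}+1$. Either way, the expected contribution is at most $o(1)$.

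**Summing over cycles.** Let $D=D_0+1$. Combining these bounds with (B.3) gives, conditionally on the start of any cycle,
$$\mathbb E\big[\text{charge of the cycle}+D\cdot\mathbf 1\{\text{another cycle starts}\}\big]\le D.\tag{B.4}$$
Let $\beta_j$ be the probability that the $j$th cycle starts. By (B.4), the expected charge of that cycle is at most $D(\beta_j-\beta_{j+1})$. Every cycle uses at least one round, so the sum over $j$ is finite, and it telescopes to at most $D$.

Thus $R_T(M)\le(c+o(1))\log T$. Letting $c\downarrow c_+(M)$ completes the proof. ∎

## Appendix C Proof of Theorem 2

**Part (b).** Theorem 3 gives the upper bound. An algorithm whose worst-case regret is within $1$ of $R_T^*$ for each $T$ is then uniformly good, so Theorem 1 gives the lower bound.

**Part (c).** Arm $a_M$ has conditional mean reward at least $v_M$ in every round. Hence Exp3 (Auer et al., 2002), whose pseudo-regret against adaptive adversaries is $O(\sqrt{KT\log K})$, gives the upper bound.

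For the lower bound, let $c(M)=\infty$. There are a rival $N$ and feasible pairs $(p^j,\lambda^j)$ with $\lambda^j(N)\to\infty$. Then $\mathrm{KL}(p^j_a,N(a))\to0$ for all $a$. Any limit point $p$ of $(p^j)$ is a selection of both $M$ and $N$, and $r(a,p_a)\le v_M\le v_N$ for all $a$.

Let $P$ and $Q$ be the laws under $(1-\delta)p+\delta m^M$ and $(1-\delta)p+\delta m^N$. Take $\delta=\kappa/\sqrt T$, with $\kappa$ small enough that (A.1) and Pinsker's inequality give $\mathrm{TV}(P,Q)\le1/2$. Since maximin arms are unique and $a_N\neq a_M$, there is a constant $g>0$ with
$$R_T(M)+R_T(N)\ge g\delta\big(\mathbb E_P[T-T_{a_M}]+\mathbb E_Q[T_{a_M}]\big)\ge g\delta T/2.$$

**Part (a).** Let $N$ be a rival of some $M'\in\mathcal M$, and write $a'=a_{M'}$. Every $q\in N(a')\cap M'(a')$ has $r(a',q)>v_{M'}$. Otherwise, take $p_{a'}=q$ and $p_b=m^{M'}_b$ for $b\neq a'$. A small mass at $N$ is then feasible in (2.1), contradicting $c(M')=0$.

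By compactness there is $\gamma\in(0,1)$ such that distinct values differ by at least $3\gamma$ and, for all such $M'$ and $N$,
$$q\in N(a'),\ \ \mathrm{dist}(q,M'(a'))\le2\gamma\quad\Longrightarrow\quad r(a',q)\ge v_{M'}+3\gamma.\tag{C.1}$$
Distances here are in $\ell_1$.

*The algorithm.* It has two integer parameters $\ell$ and $I$, and runs in cycles. A cycle visits the models by nonincreasing value. A visit to $M'$ pulls $a'$ in blocks of lengths $\ell,2\ell,3\ell,\dots$. A block with empirical distribution $\hat p$ is

- *foreign* if $\mathrm{dist}(\hat p,M'(a'))>\gamma$;
- *rich* if it is not foreign and $r(a',\hat p)\ge v_{M'}+2\gamma$.

A foreign block ends the visit. The $I$th rich block of a visit ends the cycle, as does the end of the last visit.

*One visit.* Let $M$ be the true model. The average $\bar p$ of the adversary's distributions over a block lies in $M(a')$ by convexity. Call a completed block *unclean* if $\|\hat p-\bar p\|_1>\gamma$, and *clean* otherwise. By the Azuma–Hoeffding inequality, the $j$th block is unclean with conditional probability $O(e^{-\kappa\ell j})$, for some $\kappa>0$.

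Let $H$ be the index of the last unclean block of the visit, or $0$ if there is none. Let $V$ be the total conditional regret of the visit. There are three cases.

- If $a'=a_M$, then $V\le0$.

- If $a'\ne a_M$ and $v_{M'}\ge v_M$, every clean non-foreign block has $r(a',\bar p)\ge v_M+\gamma$. This follows from the gap between values when $v_{M'}>v_M$, and from (C.1) with $N=M$ when they are equal. If the visit has $j$ blocks, the last possibly cut off by the horizon, then
$$V\le\ell\Big(H^2+j-\gamma\sum_{H<i<j}i\Big)\le C\ell(1+H^2),$$
where $C$ depends only on $\gamma$.

- If $a'\ne a_M$ and $v_{M'}<v_M$, then (C.1) makes every clean block foreign or rich. The visit has at most $H+I$ blocks, so $V\le\ell(H+I)^2$.

*One cycle.* Put $D=2|\mathcal M|C\ell$ and $I=\lceil2|\mathcal M|C/\gamma\rceil$. Suppose first that the cycle has no unclean block. Then the visit to $M$ has no foreign block, so only models of value at least $v_M$ are visited, and the conditional regret is at most $D/2$. If another cycle starts, the last visit had $I$ rich blocks and no foreign one, so it contributed at most $-\gamma\ell I\le-D$.

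An unclean block occurs in the cycle with probability $O(e^{-\kappa\ell})$, and the moments of $H$ are bounded uniformly in $\ell$. By the Cauchy–Schwarz inequality, this event contributes $O(\ell e^{-\kappa\ell/2})$ to the left side of (B.4), with conditional regret in place of charge. So (B.4) holds for a large constant $\ell$, and telescoping gives $R_T(M)\le D$ for all $T$. ∎

## Appendix D Proof of Proposition 1

Every $N\in\bar{\mathcal R}(M)$ has an arm $b\ne a_M$ with $f_N(b)\ge v$. Assign $N$ to one such arm. For a feasible pair $(p,\lambda)$, let $\lambda_b$ be the total mass assigned to $b$.

**Interval bandits.** Identify $p_b$ with its mean, which is below $v$. The constraint at $b$ gives $\lambda_b\le(v-p_b)/\mathrm{kl}(p_b,v)$. By convexity of $\mathrm{kl}(\cdot,v)$, this ratio increases with $p_b$, so it is largest at $p_b=\mu_b+h$. Hence $c_+(M)$ is at most the stated sum.

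Conversely, take $p_{a_M}=v$ and $p_b=\mu_b+h$ for $b\ne a_M$. Obtain $N_b$ from $M$ by moving the interval of $a_M$ to $[v-h,v]$ and that of $b$ to $[v+\delta,v+\delta+h]$. For small $\delta>0$, this is a rival in the class with value above $v$, and its only nonzero divergence from $p$ is at $b$. So $\lambda(N_b)=(v-p_b)/\mathrm{kl}(p_b,v+\delta)$ is feasible. Letting $\delta\to0$ shows that $c_-(M)$ is at least the sum.

**Matrix games.** Models in the closure of the class are matrices with entries in $[0,1]$. Let $p_b$ give weight $x_j$ to column $j$. By the chain rule for KL, the constraint at $b$ implies
$$\lambda_b\sum_{j:\,B_{bj}<v}x_j\,\mathrm{kl}(B_{bj},v)\le\sum_jx_j(v-B_{bj}).$$
The right side is nonnegative and no entry of row $b$ equals $v$. So $x$ gives positive weight to some column with $B_{bj}<v$. It follows that $\lambda_b\le\max_{j:B_{bj}<v}(v-B_{bj})/\mathrm{kl}(B_{bj},v)$, which bounds $c_+(M)$ by the stated sum.

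Conversely, let $p_b$ use the maximising column for each $b\ne a_M$, and let $p_{a_M}$ use the column with entry $v$. Obtain $N_b$ by replacing row $b$ with new distinct entries in $(v,v+\delta)$. Its only nonzero divergence from $p$ is at $b$. Choose $\lambda(N_b)$ to make the constraint at $b$ tight, and let $\delta\to0$. This shows that $c_-(M)$ is at least the sum. ∎
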